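\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Hess}{\mathbf{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{Trace}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\title{Mixing Time Guarantees for Unadjusted Hamiltonian Monte Carlo\\ via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bou-Rabee and Eberle showed that geometric $L^1$-Wasserstein convergence of unadjusted Hamiltonian Monte Carlo (uHMC) implies geometric convergence in total variation, at the cost of one extra step and a prefactor of order $\sqrt d$. We give a short, self-contained proof of this theorem, with smaller constants and fewer assumptions. The proof consists of differentiating the Verlet recursion twice and integrating by parts in the initial velocity. Integration by parts in phase space also recovers their bound on the bias of the invariant measure, and the mean-field versions of both results follow by a change of norm.
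\end{abstract}

\section{Introduction}

Convergence of a Markov chain on $\R^d$ is often easiest to prove in a Wasserstein distance, because it is enough to bring two copies of the chain close together. Mixing times, however, are defined through the total variation (TV) distance. To pass from one distance to the other, one needs to know how strongly the transition kernel smooths bounded functions.

This paper concerns that question for Hamiltonian Monte Carlo (HMC) \cite{Duane,Neal}. A transition of \emph{unadjusted} HMC (uHMC) draws a Gaussian velocity and runs the velocity Verlet integrator with step size $h$ for a duration $T$, with no Metropolis correction. Wasserstein convergence of HMC is known for strongly logconcave targets \cite{MS,CV}, for potentials that are strongly convex at large distances \cite{BEZ}, and for weakly interacting mean-field models \cite{BS}. Smoothing is less apparent, since the Gaussian noise passes through $T/h$ nonlinear maps before the new position is read off.

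Bou-Rabee and Eberle \cite{BE} proved the required smoothing estimate by a one-shot coupling \cite{RR,MaSe}. For two starting points $x$ and $y$, they construct a map $\Phi$ such that the Verlet trajectories issued from $(x,v)$ and $(y,\Phi(v))$ end at the same position. Existence of $\Phi$ comes from convexity of a discrete action \cite{MO}. They then estimate $\Phi$ and $D\Phi$ by comparing the two trajectories and their derivative flows. Finally, they control the image of the Gaussian measure under $\Phi$ by a change of variables, a determinant inequality \cite{Rump} and Pinsker's inequality.

Velocity maps of this kind also underlie later regularization results for HMC and its variants \cite{Mon,CM,BMW,ZAC}. In particular, Bou-Rabee, Mitra and Wibisono \cite{BMW} extend the estimate of \cite{BE} to Kullback--Leibler (KL) and R\'enyi divergences. Related overlap bounds appear in the analysis of Metropolis-adjusted HMC, first in the work of Chen, Dwivedi, Wainwright and Yu \cite{CDWY}, and then in that of Chen, Gatmiry and Jiang \cite[Lemma 2]{CGJ}, who again pass through a KL bound and Pinsker's inequality.

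Our proof uses only one trajectory. An \emph{infinitesimal} change of the initial position has the same effect on the endpoint as a suitable infinitesimal change $u$ of the initial velocity, and $u$ solves a linear equation. Integration by parts then moves the derivative from the observable onto the Gaussian density. As a result, the nonlinear boundary value problem, the comparison of two trajectories, the Jacobian determinant and the relative entropy all drop out of the argument.

The ideas behind this have well-known sources. Trading position for velocity is the idea of \cite{BE}: up to sign, $u$ is the derivative of their map $\Phi$ with respect to $y$ at $y=x$. Gradient bounds by integration by parts in the noise go back to Bismut \cite{Bismut} and Elworthy and Li \cite{EL}, and the technique is a standard route to TV estimates in Malliavin calculus, see e.g.\ \cite{BC}. Our contribution is to show that for uHMC it reduces the whole theorem to one elementary estimate on a linear recursion.

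\medskip

The results are as follows. Let $\tilde\pi$ be the uHMC kernel for a target $\mu\propto e^{-U}$, and let $L$, $L_H$, $L_I$ bound the second, third and fourth derivatives of $U$. If $LT^2\le1/6$, then for all probability measures $\nu,\eta$ on $\R^d$,
\begin{equation}\label{eq:kappa}
\TV(\nu\tilde\pi,\eta\tilde\pi)\ \le\ \kappa_d\,\W^1(\nu,\eta),
\qquad\text{where}\quad
\kappa_d:=\tfrac35\left(T^{-2}+2\,d\,L_H^2T^4\right)^{1/2}.
\end{equation}
The corresponding constant in \cite{BE} is $\frac32(T^{-2}+27\,d\,L_H^2T^4)^{1/2}$. The main theorem of \cite{BE} is an immediate consequence of \eqref{eq:kappa}. It is stated as Theorem~\ref{thm:main} below, and everything needed for its proof is in Sections~\ref{sec:key} and~\ref{sec:apriori}.

The last two sections recover the other theorems of \cite{BE} and play no role in the proof of Theorem~\ref{thm:main}. In Section~\ref{sec:error} we show that
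\begin{equation}\label{eq:C0}
\TV(\mu,\mu\tilde\pi)\ \le\ C_0\,h^2,
\qquad\text{where}\quad
C_0:=T\left(d\,L^3+d^2L_H^2+d^2LL_I\right)^{1/2},
\end{equation}
which yields the bound on the bias of the invariant measure. The constant $C_0$ is of order $d$, whereas its counterpart in \cite{BE} is of order $d^{3/2}$ and involves moments of $\mu$. Section~\ref{sec:mf} treats mean-field models.

We note that the one-shot approach provides two things that ours does not: an explicit coupling under which two copies of the chain meet, and bounds in divergences stronger than TV.

\section{Main Results}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear form, and $\|\cdot\|_F$ for the Frobenius norm. For $d\times d$ matrices, $\|A\|_F\le\sqrt d\,\|A\|$, $\tr(A^2)\le\|A\|_F^2$, and both $\|AB\|_F$ and $\|BA\|_F$ are at most $\|A\|\,\|B\|_F$. The standard Gaussian measure on $\R^d$ is $\gamma$.

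For probability measures $\nu,\eta$, the distance $\W^1(\nu,\eta)$ is the infimum of $E|X-Y|$ over all couplings $(X,Y)$ of $\nu$ and $\eta$, and
\begin{equation}\label{eq:dual}
\TV(\nu,\eta)\ :=\ \sup_{B\text{ Borel}}|\nu(B)-\eta(B)|
\ =\ \frac12\sup\Big\{\int f\,d\nu-\int f\,d\eta\ :\ f\in C_c^\infty,\ |f|\le1\Big\}.
\end{equation}

\subsection{The uHMC Chain}

Let $\mu(dx)\propto e^{-U(x)}dx$ be a probability measure on $\R^d$. One velocity Verlet step of size $h$ is the map
\begin{equation}\label{eq:step}
\theta_h(x,v)=\Big(y,\ w-\frac h2\nabla U(y)\Big),
\qquad\text{where}\quad w=v-\frac h2\nabla U(x),\quad y=x+hw .
\end{equation}
Fix $T,h>0$ with $N:=T/h\in\mathbb N$, and let $q_j(x,v)$ be the position component of the $j$-th iterate $\theta_h^j(x,v)$.

\begin{defn}[uHMC kernel]
The transition kernel $\tilde\pi$ of uHMC acts on bounded measurable functions by $\tilde\pi f(x)=\int f(q_N(x,v))\,\gamma(dv)$.
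\end{defn}

By \eqref{eq:step}, $q_1=x+hv-\frac{h^2}2\nabla U(x)$ and $q_{j+1}-2q_j+q_{j-1}=-h^2\nabla U(q_j)$. Summing twice gives, for $0\le j\le N$,
\begin{equation}\label{eq:verlet}
q_j\ =\ x+jh\,v-\sum_{0\le i<j}\omega_{ji}\,\nabla U(q_i),
\qquad
\sum_{0\le i<j}\omega_{ji}=\frac{(jh)^2}2\le\frac{T^2}2,
\end{equation}
with the nonnegative weights $\omega_{j0}=jh^2/2$ and $\omega_{ji}=(j-i)h^2$ for $1\le i<j$.

\subsection{Assumptions}

Write $\Hess=D^2U$, and let $D\Hess(x)[a]$ be the matrix $D^3U(x)(a,\cdot,\cdot)$. We keep the labels of \cite{BE} for the hypotheses. Their condition (A1), on the location of the minimum of $U$, is not needed.

\begin{assumption}\label{ass:U}
There are finite constants $L,L_H,L_I$ such that
\begin{itemize}
\item[(A2)] $U\in C^2$ and $\sup\|D^2U\|\le L$;
\item[(A3)] $U\in C^3$ and $\sup\|D^3U\|\le L_H$;
\item[(A4)] $U\in C^4$ and $\sup\|D^4U\|\le L_I$.
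\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:W}
The kernel $\tilde\pi$ has an invariant probability measure $\tilde\mu$, and for some $M_1,M_2,c\in(0,\infty)$,
\begin{itemize}
\item[(A5)] $\W^1(\nu\tilde\pi^m,\tilde\mu)\le M_1e^{-cm}\,\W^1(\nu,\tilde\mu)$ for all $m\in\mathbb N_0$ and all probability measures $\nu$;
\item[(A6)] $\W^1(\mu,\tilde\mu)\le M_2h^2$.
\end{itemize}
\end{assumption}

For $m=0$, (A5) is the normalization $M_1\ge1$, which the proof of \cite[Theorem 5]{BE} also uses. Throughout the paper we assume (A2), (A3) and
\begin{equation}\label{eq:T}
LT^2\ \le\ 1/6 .
\end{equation}
This is weaker than the restriction $L(T^2+Th)\le1/6$ of \cite{BE}. The remaining hypotheses are mentioned where they are used.

\subsection{TV bounds for uHMC}

The first result contains \cite[Theorem 5]{BE}. Recall $\kappa_d$ from \eqref{eq:kappa}.

\begin{thm}\label{thm:main}
Suppose that (A5) holds. Then for every $m\in\mathbb N_0$ and every initial law $\nu$,
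\[
\TV(\tilde\mu,\nu\tilde\pi^{m+1})\ \le\ \tfrac35\left(T^{-2}+2\,d\,L_H^2T^4\right)^{1/2}M_1\,\W^1(\tilde\mu,\nu)\,e^{-cm}.
\]
\end{thm}

\begin{proof}
Since $\tilde\mu=\tilde\mu\tilde\pi$, Lemma~\ref{lem:reg} below bounds the left side by $\kappa_d\W^1(\tilde\mu,\nu\tilde\pi^m)$. Now apply (A5).
\end{proof}

Solving for $m$ bounds $t_{\rm mix}(\varepsilon,\nu):=\inf\{m\ge0:\TV(\tilde\mu,\nu\tilde\pi^m)\le\varepsilon\}$.

\begin{cor}[Mixing time]
Under (A5), for every $\varepsilon>0$ and every initial law $\nu$,
\[
t_{\rm mix}(\varepsilon,\nu)\ \le\ 2+c^{-1}\log^+\big(\kappa_dM_1\W^1(\tilde\mu,\nu)/\varepsilon\big).
\]
\end{cor}

The second result controls the distance between $\tilde\mu$ and the target.

\begin{thm}\label{thm:bias}
Suppose that (A4) and (A6) hold. Then, with $C_0$ as in \eqref{eq:C0},
\[
\TV(\mu,\tilde\mu)\ \le\ h^2\,(\kappa_dM_2+C_0).
\]
\end{thm}

\begin{proof}
As in \cite{BE}, we start from $\TV(\mu,\tilde\mu)\le\TV(\mu,\mu\tilde\pi)+\TV(\mu\tilde\pi,\tilde\mu\tilde\pi)$. The first term is at most $C_0h^2$ by Lemma~\ref{lem:error}. The second is at most $\kappa_dM_2h^2$ by Lemma~\ref{lem:reg} and (A6).
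\end{proof}

This contains \cite[Theorem 7]{BE}. Indeed, the constant $C$ there satisfies $C^2\ge16dL^2+35d^2L_H^2T^2+4d^3L_I^2T^4$, while \eqref{eq:T} and $2d^2LL_IT^2\le dL^2+d^3L_I^2T^4$ give
\[
C_0^2\ \le\ dL^2+d^2L_H^2T^2+d^3L_I^2T^4\ \le\ C^2/4 .
\]
Adding the two theorems bounds the total error.

\begin{cor}\label{cor:total}
Under (A4)--(A6), for every $m\in\mathbb N_0$ and every initial law $\nu$,
\[
\TV(\mu,\nu\tilde\pi^{m+1})\ \le\ \kappa_dM_1\W^1(\tilde\mu,\nu)\,e^{-cm}+h^2(\kappa_dM_2+C_0).
\]
\end{cor}

\subsection{Examples}

\subsubsection{Strong Convexity at Large Distances}

If $U$ is strongly convex at large distances and $T,h$ are small enough, then (A5) and (A6) follow from \cite{BEZ,BS}; the explicit conditions and constants are collected in \cite[Section 2.5.1]{BE}. In the regime considered there, $T,L,L_H,L_I,c,M_1$ do not depend on $d$, $M_2=O(d)$, and $\W^1(\tilde\mu,\nu)$ is polynomial in $d$. Corollary~\ref{cor:total} then gives TV accuracy $\varepsilon$ with $h$ of order $d^{-3/4}\varepsilon^{1/2}$. The cost is $O(d^{3/4}\varepsilon^{-1/2}\log(d/\varepsilon))$ gradient evaluations. This is the same order as in \cite{BE}, because $\kappa_dM_2$ dominates $C_0$.

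\subsubsection{Mean-Field Potentials}\label{ex:mf}

Let $d=nk$, write $x=(x^1,\dots,x^n)$ with $x^i\in\R^k$, and for $\epsilon\ge0$ set
\[
U(x)=\sum_{i}V(x^i)+\frac\epsilon n\sum_{i\ne\ell}W(x^i-x^\ell),
\]
where the second sum runs over ordered pairs. In this model we define
\begin{equation}\label{eq:mfL}
L,\ L_H,\ L_I\ :=\ \sup\|D^jV\|+4\epsilon\sup\|D^jW\|\qquad\text{for } j=2,3,4,\text{ respectively}.
\end{equation}
Let $\W^1_{\ell_1}$ be the $L^1$-Wasserstein distance for the norm $|x|_1:=\sum_i|x^i|$.

\begin{thm}\label{thm:mf}
Let $V,W\in C^3$ with $L,L_H<\infty$ and $LT^2\le1/6$. If (A5) holds for $\W^1_{\ell_1}$, then for every $m\in\mathbb N_0$ and every initial law $\nu$,
\[
\TV(\tilde\mu,\nu\tilde\pi^{m+1})\ \le\ \kappa_kM_1\W^1_{\ell_1}(\tilde\mu,\nu)\,e^{-cm},
\qquad\kappa_k=\tfrac35\left(T^{-2}+2kL_H^2T^4\right)^{1/2}.
\]
If moreover $V,W\in C^4$, $L_I<\infty$, and (A6) holds for $\W^1_{\ell_1}$, then
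\[
\TV(\mu,\tilde\mu)\ \le\ h^2\Big[\kappa_kM_2+n\left(kL^2+k^2L_H^2T^2+k^3L_I^2T^4\right)^{1/2}\Big].
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem:mf} below verifies Assumption~\ref{ass:U} and takes the place of Lemma~\ref{lem:reg} in the proofs of Theorems~\ref{thm:main} and~\ref{thm:bias}. To bound $C_0$, insert $d=nk$ in \eqref{eq:C0}, and use \eqref{eq:T} and $2k^2LL_IT^2\le kL^2+k^3L_I^2T^4$.
\end{proof}

The two Wasserstein hypotheses are exactly the estimates (20) and (23) that \cite{BE} imports from \cite{BS} for weak interactions. The constants above are no larger than those in \cite[Theorems 9 and 11]{BE}, term by term, so both of those theorems follow.

\section{Key ingredients of the proofs}\label{sec:key}

\subsection{An Integration by Parts Inequality}

The following lemma rests on a classical identity. For Gaussian measures this is the formula for the second moment of a Skorokhod integral \cite[Section 1.3]{Nualart}, and for general weights it is the real form of the basic identity in H\"ormander's $L^2$ method \cite{Hormander}. We include the proof. Theorem~\ref{thm:main} uses only the Gaussian case, where $D^2G$ is the identity matrix.

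\begin{lem}\label{lem:ibp}
Let $\rho\propto e^{-G}$ be a probability measure on a Euclidean space, where $G\in C^2$ has bounded Hessian. Let $u$ be a $C^1$ vector field with $|u|,\|Du\|_F\in L^2(\rho)$. Then for every $C^1$ function $\phi$ with $|\phi|\le1$ and bounded gradient,
\begin{equation}\label{eq:ibp}
\Big(\int u\cdot\nabla\phi\,d\rho\Big)^2\ \le\ \int\Big(u\cdot D^2G\,u+\tr\big((Du)^2\big)\Big)\,d\rho .
\end{equation}
\end{lem}

\begin{proof}
Both sides are continuous in $u$ for the norm $(\int(|u|^2+\|Du\|_F^2)\,d\rho)^{1/2}$. After cutting off and mollifying, we may therefore assume $u\in C_c^\infty$. Put $\delta(u):=u\cdot\nabla G-\operatorname{div}u$, so that $\int u\cdot\nabla\psi\,d\rho=\int\psi\,\delta(u)\,d\rho$ for all $\psi\in C^1$. Taking $\psi=\phi$ shows that the left side of \eqref{eq:ibp} is at most $\int\delta(u)^2d\rho$. Taking $\psi=\delta(u)$ and using $\partial_i\delta(u)=(D^2G\,u)_i+\delta(\partial_iu)$ gives
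\[
\int\delta(u)^2\,d\rho
=\int\Big(u\cdot D^2G\,u+\sum_iu_i\,\delta(\partial_iu)\Big)d\rho
=\int\Big(u\cdot D^2G\,u+\sum_i\partial_iu\cdot\nabla u_i\Big)d\rho .
\]
The last sum is $\tr((Du)^2)$.
\end{proof}

\subsection{Regularization from Wasserstein to TV Distance}

For fixed $a,b\in\R^d$, denote the derivative of $q_j$ in the direction $(a,b)$ by
\[
z_j^{a,b}\ :=\ D_xq_j\,a+D_vq_j\,b .
\]
By (A3), this is a $C^1$ function of $(x,v)$. Lemma~\ref{lem:apriori} in the next section shows that, at every $(x,v)$ and for $0\le j\le N$,
\begin{align}
|z_j^{a,b}|\ &\le\ \tfrac{12}{11}\,(|a|+T|b|),\label{eq:ap1}\\
|D_vq_N\,b|\ &\ge\ \tfrac{10}{11}\,T|b|,\label{eq:ap2}\\
\|D_vz_N^{a,b}\|_F\ &\le\ \tfrac23\sqrt d\,L_HT^3\,(|a|+T|b|).\label{eq:ap3}
\end{align}

\begin{lem}\label{lem:reg}
For all probability measures $\nu,\eta$ on $\R^d$, we have $\TV(\nu\tilde\pi,\eta\tilde\pi)\le\kappa_d\,\W^1(\nu,\eta)$.
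\end{lem}

\begin{proof}
Fix $x,a\in\R^d$ with $|a|=1$. By \eqref{eq:ap2}, the matrix $D_vq_N$ has an inverse of norm at most $11/(10T)$. Hence the linear equation
\begin{equation}\label{eq:u}
D_vq_N(x,v)\,u(v)\ =\ D_xq_N(x,v)\,a
\end{equation}
defines a $C^1$ vector field $u$. Differentiating \eqref{eq:u} in $v$ gives $D_vq_N\,Du=(D_vz_N^{a,b})|_{b=-u}$. Therefore \eqref{eq:ap1} and \eqref{eq:ap3} yield
\begin{equation}\label{eq:ubounds}
|u|\le\frac{11}{10T}\cdot\frac{12}{11}=\frac6{5T},
\qquad
\|Du\|_F\le\frac{11}{10T}\cdot\frac23\sqrt d\,L_HT^3\cdot\frac{11}5\le\frac53\sqrt d\,L_HT^2 .
\end{equation}

Let $f\in C_c^\infty$ with $|f|\le1$, and put $\phi(v):=f(q_N(x,v))$. By \eqref{eq:ap1}, $f\circ q_N$ has bounded gradient, so we may differentiate $\tilde\pi f$ under the integral. The chain rule and \eqref{eq:u} give
\[
a\cdot\nabla\tilde\pi f(x)\ =\ \int\nabla f(q_N)\cdot D_xq_N\,a\ d\gamma\ =\ \int u\cdot\nabla\phi\ d\gamma .
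\]
By Lemma~\ref{lem:ibp} and \eqref{eq:ubounds},
\[
\big(a\cdot\nabla\tilde\pi f(x)\big)^2\ \le\ \int\big(|u|^2+\|Du\|_F^2\big)\,d\gamma
\ \le\ \frac{36}{25}T^{-2}+\frac{25}9dL_H^2T^4\ \le\ (2\kappa_d)^2 .
\]
Thus $E[\tilde\pi f(X)-\tilde\pi f(Y)]\le2\kappa_dE|X-Y|$ for every coupling $(X,Y)$ of $\nu$ and $\eta$, and \eqref{eq:dual} gives the claim.
\end{proof}

\section{A priori estimates}\label{sec:apriori}

Bounds of the following type are standard, cf.\ \cite[Lemma 21]{BE}. They all come from the fact that the first and second derivatives of \eqref{eq:verlet} solve the same linear recursion.

\begin{lem}\label{lem:apriori}
The estimates \eqref{eq:ap1}--\eqref{eq:ap3} hold for all $x,v,a,b\in\R^d$.
\end{lem}

\begin{proof}
Suppose that vectors $Z_j,R_j$, $0\le j\le N$, satisfy
\begin{equation}\label{eq:lin}
Z_j\ =\ R_j-\sum_{i<j}\omega_{ji}\,\Hess(q_i)\,Z_i .
\end{equation}
Since $L\sum_i\omega_{ji}\le LT^2/2\le1/12$, we have $\max_j|Z_j-R_j|\le\frac1{12}\max_j|Z_j|$, and hence
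\begin{equation}\label{eq:stab}
\max_j|Z_j|\le\tfrac{12}{11}\max_j|R_j|,
\qquad
\max_j|Z_j-R_j|\le\tfrac1{11}\max_j|R_j| .
\end{equation}
The same holds for matrices with the Frobenius norm.

Differentiating \eqref{eq:verlet} once shows that $Z_j=z_j^{a,b}$ solves \eqref{eq:lin} with $R_j=a+jh\,b$. The first bound in \eqref{eq:stab} gives \eqref{eq:ap1}, and in particular $\|D_vq_j\|\le\frac{12}{11}T$. For $a=0$, the second bound gives $|D_vq_Nb-Tb|\le T|b|/11$, which implies \eqref{eq:ap2}.

Differentiating once more, now in $v$, shows that $Z_j=D_vz_j^{a,b}$ solves \eqref{eq:lin} with
\[
R_j=-\sum_{i<j}\omega_{ji}\,D\Hess(q_i)[z_i^{a,b}]\,D_vq_i .
\]
Since $\|D\Hess(q_i)[z]\|_F\le\sqrt d\,L_H|z|$, we obtain
\begin{equation}\label{eq:second}
\|D_vz_N^{a,b}\|_F\ \le\ \frac{12}{11}\cdot\frac{T^2}2\cdot\sqrt d\,L_H\cdot\frac{12}{11}(|a|+T|b|)\cdot\frac{12}{11}T .
\end{equation}
This gives \eqref{eq:ap3}, because $(12/11)^3<4/3$.
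\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Discretization error bounds}\label{sec:error}

Here we prove \eqref{eq:C0}, which is needed only for the bias. Let $H(x,v)=U(x)+|v|^2/2$ and $\hat\mu:=\mu\otimes\gamma\propto e^{-H}$. We estimate how far a single Verlet step moves $\hat\mu$, so no global error analysis of the integrator is required. Approximate invariance of $\hat\mu$ is also the key to the acceptance rate bounds in \cite{CGJ}. We quantify it by differentiating in the step size, a familiar device in the study of splitting methods, and then applying Lemma~\ref{lem:ibp}.

\subsection{A moment bound}

Note that $L>0$, since $e^{-U}$ is integrable.

\begin{lem}\label{lem:moment}
The function $r(x,v):=|v|+L^{-1/2}|\nabla U(x)|$ satisfies $\|r\|_{L^4(\hat\mu)}\le\sqrt{12d}$.
\end{lem}

\begin{proof}
Let $g=\nabla U$, let $\chi\in C_c^\infty$ take values in $[0,1]$, and put $\lambda=\|\chi g\|_{L^4(\mu)}$. Integration by parts and H\"older's inequality give
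\[
\lambda^4=\int\operatorname{div}\big(\chi^4|g|^2g\big)\,d\mu\ \le\ (d+2)L\,\lambda^2+4\sup|\nabla\chi|\,\lambda^3 .
\]
Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$, we find $\|g\|_{L^4(\mu)}^2\le(d+2)L\le3dL$. Also $\|v\|_{L^4(\gamma)}^2=\sqrt{d(d+2)}\le3d$. Hence $\|r\|_{L^4(\hat\mu)}\le2\sqrt{3d}$.
\end{proof}

\subsection{TV error of a transition started in equilibrium}

\begin{lem}\label{lem:error}
If (A4) holds, then $\TV(\mu,\mu\tilde\pi)\le C_0h^2$.
\end{lem}

\begin{proof}
The measures $\mu$ and $\mu\tilde\pi$ are the position marginals of $\hat\mu$ and of its image $(\theta_h^N)_\#\hat\mu$. Applying a map to two measures cannot increase their TV distance. So, by the triangle inequality,
\begin{equation}\label{eq:telescope}
\TV(\mu,\mu\tilde\pi)\ \le\ N\,\TV\big(\hat\mu,(\theta_h)_\#\hat\mu\big).
\end{equation}
Let $f\in C_c^\infty(\R^{2d})$ with $|f|\le1$, and put $\phi_s=f\circ\theta_s$ for $0\le s\le h$. These functions are supported in a common compact set, because $\theta_s^{-1}=\theta_{-s}$. We will show that
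\begin{equation}\label{eq:goal}
\Big|\frac d{ds}\int\phi_s\,d\hat\mu\Big|\ \le\ \frac{6C_0}T\,s^2 .
\end{equation}
Integrating over $[0,h]$ and using \eqref{eq:dual} then gives $\TV(\hat\mu,(\theta_h)_\#\hat\mu)\le C_0h^3/T$, and the lemma follows from \eqref{eq:telescope}.

\smallskip
\emph{Step 1: the derivative in the step size.}
Let $w,y$ be as in \eqref{eq:step} with $s$ in place of $h$. Abbreviate $g=\nabla U(x)$, $g'=\nabla U(y)$, $A=\Hess(x)$, $A'=\Hess(y)$, and define a vector field $u=(\alpha,\beta)$ on $\R^{2d}$ by
\[
\alpha=\frac s2(g'-g),\qquad\beta=-\frac12(g'-g-sAw)+\frac{s^2}4Ag' .
\]
Then $v+\alpha=w+\frac s2g'$ and $\beta-g=\frac s2A(v+\alpha)-\frac12(g+g')$. Hence the first order operator $\mathcal D=\partial_s-(v+\alpha)\cdot\nabla_x-(\beta-g)\cdot\nabla_v$ satisfies
\begin{gather*}
\mathcal Dw=-(\beta-g)-\tfrac12g+\tfrac s2A(v+\alpha)=\tfrac12g',\\
\mathcal Dy=-(v+\alpha)+w+\tfrac s2g'=0,
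\qquad
\mathcal D\big(w-\tfrac s2g'\big)=0 .
\end{gather*}
Thus $\mathcal D\theta_s=0$, so $\partial_s\phi_s=\big((v,-g)+u\big)\cdot\nabla\phi_s$. The field $(v,-g)e^{-H}$ is divergence free, and therefore
\begin{equation}\label{eq:defect}
\frac d{ds}\int\phi_s\,d\hat\mu\ =\ \int u\cdot\nabla\phi_s\,d\hat\mu .
\end{equation}

\smallskip
\emph{Step 2: bounds on $u$ and $Du$.}
Since $D_vy=sI_d$ and $D_xy=I_d-\frac{s^2}2A$,
\begin{gather*}
D_v\alpha=\tfrac{s^2}2A',\qquad
D_x\alpha=-(D_v\beta)^{\top}=\tfrac s2(A'-A)-\tfrac{s^3}4A'A,\\
D_x\beta=-\tfrac12\big(A'-A-D\Hess(x)[sw]\big)
+\tfrac{s^2}4\big(D\Hess(x)[g']+A'A+AA'-A^2-\tfrac{s^2}2AA'A\big).
\end{gather*}
By \eqref{eq:T}, $s\sqrt L\le1/2$. With $r$ as in Lemma~\ref{lem:moment}, it follows that $|w|\le r$ and $|g'|\le|g|+Ls|w|\le\frac32\sqrt L\,r$. As $y-x=sw$, Taylor's theorem gives
\begin{gather*}
|\alpha|\le\tfrac{s^2}2Lr,\qquad
|\beta|\le\tfrac{s^2}4\big(L_Hr^2+\tfrac32L^{3/2}r\big),\qquad
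\|D_v\alpha\|\le\tfrac{s^2}2L,\\
\|D_x\alpha\|\le\tfrac{s^2}2\big(L_Hr+\tfrac14L^{3/2}\big),\qquad
\|D_x\beta\|\le\tfrac{s^2}4\big(L_Ir^2+\tfrac32L^{1/2}L_Hr+4L^2\big).
\end{gather*}
In particular, $|u|$ and $\|Du\|_F$ belong to $L^2(\hat\mu)$ by Lemma~\ref{lem:moment}.

\smallskip
\emph{Step 3: integration by parts.}
We apply Lemma~\ref{lem:ibp} with $G=H$ to \eqref{eq:defect}. The integrand on the right of \eqref{eq:ibp} equals
\[
\alpha\cdot A\alpha+|\beta|^2+2\tr\big((D_x\alpha)^2\big)+2\tr(D_v\alpha\,D_x\beta).
\]
The trace of a $d\times d$ matrix is at most $d$ times its operator norm. So by Step 2 this integrand is at most $s^4P(r)$, where
\begin{align*}
P(r)={}&\tfrac14L^3r^2+\tfrac1{16}\big(L_Hr^2+\tfrac32L^{3/2}r\big)^2+\tfrac d2\big(L_Hr+\tfrac14L^{3/2}\big)^2\\
&+\tfrac{dL}4\big(L_Ir^2+\tfrac32L^{1/2}L_Hr+4L^2\big).
\end{align*}
The polynomial $P$ has degree at most four and nonnegative coefficients. By H\"older's inequality and Lemma~\ref{lem:moment},
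\begin{align*}
\int P(r)\,d\hat\mu\ \le\ P(\sqrt{12d})
\ &=\ \tfrac{183}{32}\,dL^3+\tfrac{23\sqrt3}4\,(dL^3)^{1/2}\,dL_H+15\,d^2L_H^2+3\,d^2LL_I\\
&\le\ 11\,dL^3+20\,d^2L_H^2+3\,d^2LL_I\ \le\ (6C_0/T)^2 .
\end{align*}
This proves \eqref{eq:goal}.
\end{proof}

\section{Proofs for Mean-Field Potentials}\label{sec:mf}

We work in the setting of Section~\ref{ex:mf}.

\begin{lem}\label{lem:mf}
Let $V,W\in C^3$ with $L,L_H<\infty$. Then (A2) and (A3) hold with the constants \eqref{eq:mfL}, and so does (A4) if $V,W\in C^4$ and $L_I<\infty$. If $LT^2\le1/6$, then for all probability measures $\nu,\eta$ on $\R^{nk}$,
\[
\TV(\nu\tilde\pi,\eta\tilde\pi)\ \le\ \kappa_k\,\W^1_{\ell_1}(\nu,\eta).
\]
\end{lem}

\begin{proof}
A Euclidean unit vector $a$ satisfies $|a^i-a^\ell|\le\sqrt2$ and $\sum_{i\ne\ell}|a^i-a^\ell|^2\le2n$. For unit vectors $a_1,\dots,a_j$ with $2\le j\le4$, the Cauchy--Schwarz inequality in two of the factors therefore gives
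\[
\sum_i\prod_{p=1}^j|a_p^i|\le1,
\qquad
\frac1n\sum_{i\ne\ell}\prod_{p=1}^j|a_p^i-a_p^\ell|\le2^{j/2}\le4 .
\]
This proves the asserted bounds on $\|D^jU\|$.

Next, let $E_ia=a^i$ and $E_{i\ell}a=a^i-a^\ell$, so that
\[
\Hess(x)=\sum_iE_i^\top D^2V(x^i)E_i+\frac\epsilon n\sum_{i\ne\ell}E_{i\ell}^\top D^2W(x^i-x^\ell)E_{i\ell}.
\]
For $b\in\R^k$ and a $k\times k$ matrix $B$, we have $|E_{i\ell}^\top b|_1=2|b|$ and $\|E_{i\ell}^\top BE_{i\ell}\|_F=2\|B\|_F\le2\sqrt k\,\|B\|$. Together with $\sum_{i\ne\ell}|z^i-z^\ell|\le2n|z|_1$, this yields
\begin{equation}\label{eq:mfH}
|\Hess(x)z|_1\le L\,|z|_1,
\qquad
\|D\Hess(x)[z]\|_F\le\sqrt k\,L_H\,|z|_1 .
\end{equation}

By the first inequality in \eqref{eq:mfH}, the vector case of \eqref{eq:stab} also holds in the norm $|\cdot|_1$, and hence so do \eqref{eq:ap1} and \eqref{eq:ap2}. The Euclidean bounds $\|D_vq_j\|\le\frac{12}{11}T$ and $\|(D_vq_N)^{-1}\|\le\frac{11}{10T}$ remain valid by (A2). Using the second inequality in \eqref{eq:mfH} in the derivation of \eqref{eq:second}, we get
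\[
\|D_vz_N^{a,b}\|_F\ \le\ \tfrac23\sqrt k\,L_HT^3\,(|a|_1+T|b|_1).
\]
For $|a|_1=1$, the solution of \eqref{eq:u} therefore satisfies $|u|\le|u|_1\le6/(5T)$ and $\|Du\|_F\le\frac53\sqrt k\,L_HT^2$. This is \eqref{eq:ubounds} with $k$ in place of $d$. Lemma~\ref{lem:ibp} now gives $|a\cdot\nabla\tilde\pi f|\le2\kappa_k$ for all $f\in C_c^\infty$ with $|f|\le1$, exactly as in the proof of Lemma~\ref{lem:reg}. So $\tilde\pi f$ is $2\kappa_k$-Lipschitz for $|\cdot|_1$, and \eqref{eq:dual} completes the proof.
\end{proof}

\end{document}
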